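\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Sharp $L^2$ Sobolev and Stam inequalities\\ on quantum phase space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Ro}{{\mathbb R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\,{\rm d}}
\newenvironment{theorem}[1]{\paragraph{#1}\slshape}{\par}
\newenvironment{proof}
{\par\vskip 8pt\noindent{\bf Proof}\ }
{\strut\hfill$\square$\par\vskip 0.4cm}

\begin{document}
\maketitle

\begin{abstract}
Compact operators on $L^2(\Ro^d)$ are considered, with their gradient measured
by the Hilbert-Schmidt norms of the commutators with position and momentum.
For $d\ge2$ the Sobolev inequality is shown to hold with the classical constant
of Aubin and Talenti. For $d\ge1$ the Gagliardo-Nirenberg inequalities of
Del Pino and Dolbeault with power law optimizers keep their classical constants
as well. All these constants are best possible. As a consequence, Naudts'
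generalized Fisher information of phase space translations, with escort
$\rho^q/\Tr\rho^q$, obeys a sharp Stam inequality for $1<q\le 2d/(2d-1)$, $q<2$.
The proof first shows, for any number of modes, that thermal states minimize
the total skew information of position and momentum at given entropy.
It then averages over temperature.
\end{abstract}

\section{Introduction}

Stam's inequality \cite{St} bounds the Fisher information of a probability
density from below in terms of its entropy. It is equivalent to the logarithmic
Sobolev inequality \cite{Gr}, and Gaussians are optimal. For $q$-exponential
densities this role is taken over by the Gagliardo-Nirenberg inequalities of
Del Pino and Dolbeault \cite{DD}; see also \cite{Be,ST}. Their endpoint is the
sharp Sobolev inequality \cite{Au,Ta}.

Naudts \cite{Na} defined a generalized Fisher information for density operators
by means of an escort density operator. He showed that $\phi$-exponential
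families optimize the corresponding Cram\'er-Rao bound if their Hamiltonians
commute, and he asked for a theory without this condition. The most basic
non-commuting Hamiltonians are position and momentum, which generate the
translations in phase space. For these translations, and for $\phi(u)=u^q$ in
the range $1<q\le2d/(2d-1)$, $q<2$, this paper determines how small the
generalized Fisher information can be at given R\'enyi entropy. The infimum is
approached by the $q$-exponential family.

The result follows from a stronger family of operator inequalities. The last
member of the family states that, for $d\ge2$ and for every compact operator $A$
on $L^2(\Ro^d)$,
\begin{equation}
\sum_{j=1}^d\Big(\|[Q_j,A]\|_2^2+\|[P_j,A]\|_2^2\Big)
\ge 2d(d-1)\left(\frac{\Gamma(d)}{\Gamma(2d)}\right)^{1/d}\|A\|_{2d/(d-1)}^2 .
\label{sob}
\end{equation}
Here $\hbar=1$ and the norms are Schatten norms. The constant is optimal. It is
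the constant of Aubin and Talenti for $\Ro^{2d}$, with volume measured in units
of $(2\pi)^d$.

The closest earlier work is that of Lafleche \cite{La1,La2}. He proved quantum
Sobolev inequalities, including (\ref{sob}) with a non-optimal constant,
estimated the best constant, and deduced an uncertainty relation for the
Wigner-Yanase skew information. The optimal form of that relation is obtained
below. A sharp quantum Stam inequality is known for the Bogoliubov-Kubo-Mori
Fisher information \cite{HKV,DPR}. That quantity is too large for the present
purpose. What is needed is the corresponding inequality for the skew
information. For a single mode it is contained in the work of Beigi and
Rahimi-Keshari \cite{BR}. Here it is proved for any number of modes.

The sharp logarithmic Sobolev inequality is a well-known limit of the sharp
Sobolev inequality. In the opposite direction the usual truncation
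arguments \cite{BCLS} lose a constant factor. The second ingredient of this
paper is a way to go in that direction without loss.

Section 2 fixes notation. Section 3 contains an entropy inequality for spins,
from which Section 4 derives the optimality of thermal states. The main
inequalities are proved in Section 5. The example of Section 6 shows that they
are sharp. Section 7 applies them to the generalized Fisher information, and
Section 8 discusses what is left open.

\section{Translations in phase space}

Let $R_1,\dots,R_{2d}$ denote the operators $Q_1,P_1,\dots,Q_d,P_d$ on
$L^2(\Ro^d)$. Put $a_j=(Q_j+iP_j)/\sqrt2$ and $N=\sum_ja_j^*a_j$. Repeated upper
and lower indices are summed. The translates of a bounded operator $A$ are
\[
A_\theta=W(\theta)AW(\theta)^*,\qquad W(\theta)=e^{i\theta^kR_k},
\qquad\theta\in\Ro^{2d}.
\]
Call $A$ {\sl differentiable} if $\|A_\theta-A\|_2\le{\rm const}\,|\theta|$.
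Then $\theta\mapsto A_\theta-A$ is a Lipschitz map into a Hilbert space. It has
a derivative almost everywhere and hence, by the group law, everywhere. The
partial derivatives at $\theta=0$ are $\partial_kA=i[R_k,A]$. Conversely, if
these commutators are Hilbert-Schmidt operators then integration shows that $A$
is differentiable. Otherwise the l.h.s.~of (\ref{sob}) is taken to be infinite.

Introduce the real symmetric matrix $J(A)$ and the number $\Delta(A)$ by
\[
J_{kl}(A)={\rm Re}\Tr(\partial_kA)^*\partial_lA,
\qquad
\Delta(A)=\big(\det J(A)\big)^{1/2d}.
\]
For a density operator $\rho$ the number $\frac12J_{kk}(\sqrt\rho)$ is the
Wigner-Yanase skew information of $R_k$. The inequality of arithmetic and
geometric means gives
\begin{equation}
2d\,\Delta(A)\le\sum_k\|[R_k,A]\|_2^2 .
\label{amgm}
\end{equation}
The main inequalities will be proved for $\Delta$, as in the affine Sobolev
inequality of \cite{LYZ}. Recall that $\det^{1/2d}$ is increasing, concave and
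homogeneous of degree one on positive matrices of size $2d$.

For real $\xi$ one has
\begin{equation}
\xi^k\xi^lJ_{kl}(A)=\lim_{\epsilon\to0}\epsilon^{-2}\|[W(\epsilon\xi),A]\|_2^2 .
\label{lim}
\end{equation}
If $A\neq0$ is compact then $J(A)$ is positive-definite. Indeed, otherwise
$A^*A$ would commute with all $W(\epsilon\xi)$ for some $\xi\ne0$, and
$\xi^kR_k$ would have an eigenvector.

Let $A$ be compact and self-adjoint, with an orthonormal basis of eigenvectors
$\psi_m$ and eigenvalues $\lambda_m$. For unitary $U$ and real $f$,
\begin{equation}
\|[U,f(A)]\|_2^2=\sum_{m,n}|\langle\psi_m,U\psi_n\rangle|^2
\big(f(\lambda_m)-f(\lambda_n)\big)^2 .
\label{ker}
\end{equation}
Hence Lipschitz functions of such an operator are differentiable if the operator
itself is, and $J(f(A))\le J(A)$ if the Lipschitz constant is 1. For arbitrary
compact $A$ apply (\ref{ker}) to
$\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$, $U\oplus U$ and
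$f(\lambda)=|\lambda|$. This gives the inequality of \cite{AY}
\begin{equation}
\|[U,|A|]\|_2^2+\|[U,|A^*|]\|_2^2\le2\|[U,A]\|_2^2 .
\label{abs}
\end{equation}

Finally, let $S(\rho)=-\Tr\rho\ln\rho$. For a Hilbert-Schmidt operator $Y$ and a
density operator $\tau$ put
\begin{align*}
h(Y)&=-\Tr|Y|^2\ln|Y|^2+\|Y\|_2^2\ln\|Y\|_2^2,\\
D_\tau(Y)&=-h(Y)-\tfrac12\Tr(YY^*+Y^*Y)\ln\tau .
\end{align*}
Both are homogeneous of degree two. If $\|Y\|_2=1$ then $h(Y)=S(Y^*Y)$, and
$D_\tau(Y)$ is the mean of the relative entropies of $YY^*$ and $Y^*Y$ with
respect to $\tau$. This description defines $D_\tau$ when the separate terms
diverge. Relative entropy does not increase under quantum channels and is
jointly lower semicontinuous in trace norm \cite{OP}.

\section{An entropy inequality for spins}

Fix $0<x<1$. The $2$-by-$2$ matrices have the orthonormal basis
\[
e_0=\begin{pmatrix}u_0&0\\0&u_1\end{pmatrix},\quad
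e_-=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
e_+=e_-^*,\quad
e_3=\begin{pmatrix}u_1&0\\0&-u_0\end{pmatrix},
\]
with $u_0=(1+x^2)^{-1/2}$ and $u_1=xu_0$. Let $EY=\frac12(\Tr Y){\bf 1}$.

A positive matrix $Y$ with eigenvalues $m(1\pm\sqrt w)$, $0\le w\le1$, satisfies
$\|EY\|_2^2=2m^2$, $\|Y-EY\|_2^2=2m^2w$ and $h(Y)=2m^2\eta(w)$. Expanding the
logarithms one finds
\[
\eta(w)=(1+w)\ln(2+2w)-3w+\sum_{k\ge2}\frac{w^k}{k(k-1)(2k-1)} .
\]
This function is convex. Its tangent at the value of $w$ that belongs to $e_0$
provides constants $c$ and $\kappa$ such that
\begin{equation}
h(Y)+\kappa\|Y-EY\|_2^2\ge c\|Y\|_2^2\qquad\hbox{for all }Y\ge0,
\label{one}
\end{equation}
with equality at $Y=e_0$. Define a self-adjoint map $L$ on the matrices by
\[
LY=\kappa(Y-EY)-cY-\tfrac12\big(Y\ln e_0^2+(\ln e_0^2)Y\big).
\]
The two sides of (\ref{one}) have equal derivatives at $e_0$. This means that
$Le_0=0$, that is,
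\[
c+\ln u_0^2=\frac{\kappa(1-x)}2,\qquad c+\ln u_1^2=-\frac{\kappa(1-x)}{2x}.
\]
It follows that $\kappa=-4x\ln x/(1-x^2)>0$ and that
\begin{equation}
Le_\pm=\omega(x)e_\pm,\qquad
\omega(x)=\frac{\kappa(1+x)^2}{4x}=-\frac{1+x}{1-x}\ln x .
\label{omega}
\end{equation}
The remaining eigenvector is $e_3$. Its eigenvalue will not matter.

Now take $n$ spins, each with its own value of $x$. An index $i$ indicates that
a constant belongs to, or that a map acts on, the $i$-th spin. Let $\tau_n$ be
the tensor product of the density matrices $e_0^2$.

\begin{theorem}{Proposition 1}
Every operator $Y$ on $({\mathbb C}^2)^{\otimes n}$ satisfies
\begin{equation}
D_{\tau_n}(Y)\le\sum_{i=1}^n\Tr Y^*L_iY .
\label{spin}
\end{equation}
\end{theorem}

For identical spins this is a reformulation of Beigi's improved logarithmic
Sobolev inequality \cite{Bei}. The proof follows \cite{BDR,Bei}. It uses the
following theorem of King \cite{Ki}. If $Y=(Y_{bb'})_{b,b'=0,1}$ is a positive
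block matrix with square blocks and $r\ge2$, then $\|Y\|_r\le\|M_r\|_r$, where
$M_r$ is the $2$-by-$2$ matrix with entries $\|Y_{bb'}\|_r$.

\begin{proof}
The claim can be written as
\begin{equation}
h(Y)+\sum_i\kappa_i\|Y-E_iY\|_2^2\ge\sum_ic_i\|Y\|_2^2 .
\label{spin2}
\end{equation}
It is trivial for $n=0$. Assume it for $n-1$ spins. The quantity
$8\|Y-E_iY\|_2^2$ is the sum of $\|[U,Y]\|_2^2$ over the three Pauli matrices
$U$ of spin $i$. Also, $h(Y)=h(|Y|)=h(|Y^*|)$. By (\ref{abs}) it is therefore
enough to treat $Y\ge0$.

Write $Y$ in blocks with respect to the last spin and let $M=M_2$. One has
$Y_{01}=Y_{00}^{1/2}XY_{11}^{1/2}$ with a contraction $X$, so that $M\ge0$ by
H\"older's inequality. King's inequality is an equality at $r=2$, where the
derivative of $\|Y\|_r^2$ equals $-h(Y)/2$. Differentiation gives
\[
h(Y)\ge h(M)+\sum_{b,b'}h(Y_{bb'}).
\]
Apply the induction hypothesis to the four blocks and (\ref{one}) to $M$. Then
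(\ref{spin2}) follows, because $\|M\|_2=\|Y\|_2$ and
\[
\|M-EM\|_2^2=\tfrac12\big(\|Y_{00}\|_2-\|Y_{11}\|_2\big)^2+2\|Y_{01}\|_2^2
\le\|Y-E_nY\|_2^2 .
\]
\end{proof}

\section{Optimality of thermal states}

The thermal state $\tau=(1-x^2)x^{2a^*a}$ of one mode has $S(\tau)=s(x)$ and
$\|[a,\sqrt\tau]\|_2^2=\nu(x)$, with
\[
s(x)=-\ln(1-x^2)-\frac{2x^2\ln x}{1-x^2},\qquad \nu(x)=\frac{1-x}{1+x}.
\]
Introduce also the positive function $\zeta(x)=-2x\ln x/(1-x)^2$.

\begin{theorem}{Theorem 1}
Let $\rho$ be a density operator on $L^2(\Ro^d)$ such that $\sqrt\rho$ is
differentiable. For all $x_1,\dots,x_d$ in $(0,1)$,
\begin{equation}
S(\rho)+\sum_j\zeta(x_j)\|[a_j,\sqrt\rho]\|_2^2
\ge\sum_j\big(s(x_j)+\zeta(x_j)\nu(x_j)\big).
\label{thermal}
\end{equation}
Equality holds for the product $\tau$ of the thermal states with parameters
$x_j$.
\end{theorem}

For self-adjoint $Y$ one has
$2\|[a_j,Y]\|_2^2=\|[Q_j,Y]\|_2^2+\|[P_j,Y]\|_2^2$. With equal $x_j$ the theorem
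therefore says that thermal states minimize the total skew information at given
entropy. The proof is a central limit argument, in the tradition of Gross
\cite{Gr}. The passage from spins to an oscillator is the one used in \cite{GK}.

\begin{proof}
{\sl Step 1.} Consider one mode. Act on Hilbert-Schmidt operators by
\[
BY=\frac{aY-xYa}{\sqrt{1-x^2}},\qquad CY=\frac{Ya^*-xa^*Y}{\sqrt{1-x^2}} .
\]
These are the annihilation operators of two independent oscillators, with vacuum
$\sqrt\tau$ (the Araki-Woods representation). They satisfy
\begin{equation}
aY=\frac{(B+xC^*)Y}{\sqrt{1-x^2}},\qquad a^*Y=\frac{(B^*+xC)Y}{\sqrt{1-x^2}} .
\label{aw}
\end{equation}
The vectors $|k,l\rangle=(k!\,l!)^{-1/2}B^{*k}C^{*l}\sqrt\tau$ form an
orthonormal basis, their integral kernels being Hermite functions of two
variables. They span the space of operators $Y=F(a,a^*)\sqrt\tau$ with $F$ a
polynomial. For $d$ modes take tensor products. The next two steps show that
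such $Y$ satisfy
\begin{equation}
D_\tau(Y)\le\sum_j\omega(x_j)\big(\|B_jY\|_2^2+\|C_jY\|_2^2\big).
\label{ou}
\end{equation}
They are written out for one mode. For $d$ modes one applies Proposition 1 to
$d$ groups of $n$ spins, the $j$-th group with parameter $x_j$, and uses the
$d$-fold tensor products of the maps $V_n$ and $\Lambda_n$ below.

\smallskip\noindent
{\sl Step 2.} Take $n$ spins with parameter $x$ and let $\mu=u_0^2-u_1^2$. Put
\[
a_{(n)}=\frac1{\sqrt{n\mu}}\sum_i(e_-)_i,\qquad
Y_n=F(a_{(n)},a_{(n)}^*)\,e_0^{\otimes n}.
\]
In a tensor product of basis matrices call every factor other than $e_0$ an
excitation. Left multiplication by $e_-$ has only two non-zero matrix elements
that involve $e_0$. These are $u_1$, from $e_0$ to $e_-$, and $u_0$, from $e_+$
to $e_0$. Since $u_0/\sqrt\mu=(1-x^2)^{-1/2}$, left multiplication by $a_{(n)}$
equals
\[
\frac{B_{(n)}+xC_{(n)}^*}{\sqrt{1-x^2}}+X_{(n)}.
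\]
Here $B_{(n)}=n^{-1/2}\sum_i|e_0\rangle\langle e_+|_i$ and
$C_{(n)}=n^{-1/2}\sum_i|e_0\rangle\langle e_-|_i$. The term $X_{(n)}$ is
$n^{-1/2}$ times a sum of maps acting on excitations only. On vectors with a
bounded number of excitations $X_{(n)}$ and $X_{(n)}^*$ are ${\rm O}(n^{-1/2})$.
On the same vectors $B_{(n)}$, $C_{(n)}$ and their adjoints are bounded
uniformly in $n$, by Schwarz's inequality.

Let $V_n|k,l\rangle$ be the normalized symmetrization of
$e_+^{\otimes k}\otimes e_-^{\otimes l}\otimes e_0^{\otimes(n-k-l)}$. Then
\[
B_{(n)}V_n|k,l\rangle=\sqrt{k(n-k-l+1)/n}\;V_n|k-1,l\rangle,
\]
and similarly for $C_{(n)}$ and the adjoints. Comparison with (\ref{aw}) and
induction on the degree of $F$ give $\|Y_n-V_nY\|_2\to0$. Both $Y_n$ and $V_nY$
have at most $\deg F$ excitations. On such vectors $\sum_iL_i$ is bounded
uniformly in $n$, because $Le_0=0$. By (\ref{omega}) it has the eigenvalue
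$(k+l)\omega(x)$ on $V_n|k,l\rangle$. Hence $\|Y_n\|_2\to\|Y\|_2$, and the
r.h.s.~of (\ref{spin}) for $Y_n$ tends to the r.h.s.~of (\ref{ou}).

\smallskip\noindent
{\sl Step 3.} Decompose
$({\mathbb C}^2)^{\otimes n}=\bigoplus_\ell{\mathbb C}^{2\ell+1}\otimes{\cal K}_\ell$
according to the total spin $\ell$. In the standard basis $|m\rangle$,
$0\le m\le2\ell$, of the first factor,
\[
a_{(n)}|m\rangle=\sqrt{\frac{m(2\ell-m+1)}{n\mu}}\;|m-1\rangle,
\]
and $\tau_n$ is proportional to $x^{2m}$. Both act trivially on ${\cal K}_\ell$.
Let $\Lambda_n$ be the channel that measures $\ell$, discards $\ell$ and
${\cal K}_\ell$, and identifies $|m\rangle$ with the $m$-th number state of the
oscillator.

In the state $\tau_n$ the number $n/2-\ell+m$ is binomially distributed with
mean $n(1-\mu)/2$, while $m$ has bounded expectation. So $2\ell/n\to\mu$ in
probability. The above matrix element of $a_{(n)}$ thus tends to $\sqrt m$ in
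probability, and it is bounded by $\sqrt{m/\mu}$. Consequently, the matrix
elements of $\Lambda_n(\tau_n)$, $\Lambda_n(Y_nY_n^*)$ and $\Lambda_n(Y_n^*Y_n)$
tend to those of $\tau$, $YY^*$ and $Y^*Y$. The operators are positive and their
traces converge as well, so the convergence is in trace norm. Monotonicity and
lower semicontinuity of relative entropy give
$D_\tau(Y)\le\liminf_nD_{\tau_n}(Y_n)$. Together with Proposition 1 and Step 2
this proves (\ref{ou}).

\smallskip\noindent
{\sl Step 4.} By truncating the expansion in the basis of Step 1 and using lower
semicontinuity again, one extends (\ref{ou}) to all $Y$ whose kernel is a
Schwartz function. Let such a $Y$ be positive with $\|Y\|_2=1$, and put
$n_j=\Tr Y^2a_j^*a_j$. Then $C_jY=(B_jY)^*$, $\|a_jY\|_2^2=n_j$ and
$\|Ya_j\|_2^2=n_j+1$. This gives
\begin{align*}
(1-x_j^2)\|B_jY\|_2^2&=x_j\|[a_j,Y]\|_2^2+(1-x_j)^2n_j-x_j(1-x_j),\\
D_\tau(Y)&=-S(Y^2)-\sum_j\big(\ln(1-x_j^2)+2n_j\ln x_j\big).
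\end{align*}
In (\ref{ou}) the terms containing $n_j$ cancel. What remains is
(\ref{thermal}) for $\rho=Y^2$, because
$s(x)+\zeta(x)\nu(x)=-\ln(1-x^2)+(1-x)\zeta(x)$.

For general $\rho$ one may assume that $S(\rho)$ is finite. Let
$Y_\epsilon=\chi\sqrt\rho\,\chi$ with $\chi=e^{-\epsilon N}$. This operator has
a Schwartz kernel. As $\epsilon\to0$, $\chi$ tends to $\bf 1$ strongly, and
$[a_j,\chi]=(e^{-\epsilon}-1)\chi a_j$ has norm ${\rm O}(\sqrt\epsilon)$. Hence
$Y_\epsilon\to\sqrt\rho$ and $[a_j,Y_\epsilon]\to[a_j,\sqrt\rho]$ in
Hilbert-Schmidt norm. The ordered eigenvalues of $Y_\epsilon$ are bounded by
those of $\sqrt\rho$ and tend to them. So $h(Y_\epsilon)\to S(\rho)$ by
dominated convergence, and (\ref{thermal}) follows.
\end{proof}

The following consequence is Stam's inequality for the skew information.

\begin{theorem}{Corollary 1}
For every density operator $\rho$ with differentiable square root,
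\begin{equation}
\Delta(\sqrt\rho)>\tfrac14\exp\big(1-S(\rho)/d\big).
\label{stam}
\end{equation}
\end{theorem}

\begin{proof}
Symplectic transformations of the $R_k$ are unitarily implemented and leave
$\Delta$ unchanged. By Williamson's theorem one may therefore assume that
$J(\sqrt\rho)={\rm diag}(\nu_1,\nu_1,\dots,\nu_d,\nu_d)$. Then
$\|[a_j,\sqrt\rho]\|_2^2=\nu_j>0$ and $\Delta(\sqrt\rho)^d=\prod_j\nu_j$.

If $\nu_j<1$ choose $x_j$ such that $\nu(x_j)=\nu_j$. Otherwise let $x_j\to0$,
so that $s(x_j)$ and $\zeta(x_j)$ tend to $0$. Then (\ref{thermal}) gives
$S(\rho)\ge\sum_js(x_j)$. It remains to show that $s(x_j)>1-\ln4\nu_j$. This is
clear if $\nu_j\ge1$. For $0<x<1$ one has
\[
s(x)-1+\ln4\nu(x)=\frac4{1-x^2}\int_x^1u\ln u\dd u-2\ln\frac{1+x}2 ,
\]
which is strictly positive by Jensen's inequality.
\end{proof}

\section{Averaging over temperature}

Fix $p>1$, with $p\le d/(d-1)$ if $d\ge2$. Put
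\[
\beta=\frac{2p}{p-1},\qquad\alpha=\beta-d,\qquad\gamma=\beta-2=\frac2{p-1}.
\]
Note that $\alpha\ge d$ and $\alpha>1$. Define
\begin{equation}
K=\frac{\gamma^2}{4(\beta-1)}\left(\frac{\beta-1}{\alpha-1}\right)^{\alpha/d}
\left(\frac{\Gamma(\alpha)}{\Gamma(\beta)}\right)^{1/d}.
\label{K}
\end{equation}

\begin{theorem}{Theorem 2}
Let $A\ne0$ be compact and differentiable. If $\alpha>d$ assume also that
$\Tr|A|^{p+1}$ is finite. Then
\begin{equation}
\Delta(A)\,\big(\Tr|A|^{p+1}\big)^{(\alpha-d)/d}
>K\,\big(\Tr|A|^{2p}\big)^{(\alpha-1)/d}.
\label{main}
\end{equation}
If $\alpha=d$ the trace on the l.h.s.~is omitted.
\end{theorem}

For $p=d/(d-1)$ one has $\alpha=d$ and $K=(d-1)(\Gamma(d)/\Gamma(2d))^{1/d}$. In
that case (\ref{main}) and (\ref{amgm}) give (\ref{sob}).

A power law is a superposition of Boltzmann factors, a fact familiar from
superstatistics \cite{BC}. The idea of the proof is to regard $A^{1-p}$ as a
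Hamiltonian and to apply (\ref{stam}) to its Gibbs states at all temperatures.
What is left is an inequality for the partition function. That inequality is
proved first, by a transport argument on the line in the spirit of \cite{CNV}.

\begin{theorem}{Proposition 2}
Let $\alpha>1$ and let $m$ be a strictly positive, integrable and continuously
differentiable function on $\Ro$. Then
\begin{equation}
\int m^{1-1/\alpha}\exp\Big(\frac{m'}{\alpha m}-1\Big)\dd y
\ge\Gamma(\alpha-1)\left(\frac1{\Gamma(\alpha)}\int m\dd y\right)^{1-1/\alpha}.
\label{line}
\end{equation}
\end{theorem}

\begin{proof}
By homogeneity assume that $\int m=\Gamma(\alpha)$. Define an increasing
bijection $T$ from $\Ro$ to $(0,\infty)$ by
\[
\int_{-\infty}^ym=\int_0^{T(y)}u^{\alpha-1}e^{-u}\dd u .
\]
Then $m=T^\alpha e^{-T}z$ with $z=T'/T>0$. Using $e^u\ge1+u$ and
$\ln z\le z-1$, the integrand in (\ref{line}) is seen to satisfy
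\begin{align*}
\frac mT\exp\Big(\frac1\alpha\Big[\frac{m'}m-\alpha+T-\ln z\Big]\Big)
&\ge\frac mT+\frac m{\alpha T}\Big[\frac{m'}m-z+T-\alpha+1\Big]\\
&=\frac mT+\frac1\alpha\Big(\frac mT-T^{\alpha-1}e^{-T}\Big)' .
\end{align*}
The function $m/T=T^{\alpha-2}e^{-T}T'$ has the integral $\Gamma(\alpha-1)$. In
particular, it tends to $0$ along suitable sequences $y\to\pm\infty$. Also
$T^{\alpha-1}e^{-T}$ tends to $0$ at both ends. Integration between the points
of these sequences proves (\ref{line}).
\end{proof}

Commutators obey no chain rule. The next estimate takes its place. For $t>0$ put
$f_t(\lambda)=\exp(-\frac t2\lambda^{1-p})$, with $f_t(0)=0$. This is a
Lipschitz function on $[0,\infty)$.

\begin{theorem}{Proposition 3}
For all $\lambda,\lambda'\ge0$,
\begin{equation}
\int_0^\infty t^{\gamma-1}\big(f_t(\lambda)-f_t(\lambda')\big)^2\dd t
\le\frac{\Gamma(\beta)}{\gamma^2}(\lambda-\lambda')^2 .
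\label{chain}
\end{equation}
\end{theorem}

\begin{proof}
The constant equals $(1+1/\gamma)\Gamma(\gamma)$. If $\lambda'=0$ the
l.h.s.~equals $\Gamma(\gamma)\lambda^2$. If both numbers are positive one may
assume, by scaling, that $\lambda=e^{\gamma y/2}$ and $\lambda'=e^{-\gamma y/2}$.
The l.h.s.~is then
\[
\Gamma(\gamma)\Big((\lambda-\lambda')^2+2-2(\cosh y)^{-\gamma}\Big).
\]
Now use
$2-2(\cosh y)^{-\gamma}\le2\gamma\ln\cosh y\le\gamma y^2
\le(\lambda-\lambda')^2/\gamma$.
\end{proof}

\begin{proof}{\bf of Theorem 2.}
By (\ref{lim}) and (\ref{abs}), $|A|$ and $|A^*|$ are differentiable and
$2J(A)\ge J(|A|)+J(|A^*|)$. Concavity gives
$2\Delta(A)\ge\Delta(|A|)+\Delta(|A^*|)$. So let $A\ge0$. One may also assume
that $\Tr A^{2p}$ is finite. Indeed, once this case is settled it applies to the
finite rank operators $(A-\epsilon)_+$, and finiteness follows by letting
$\epsilon\to0$.

The partition function $\Xi(t)=\Tr f_t(A)^2$ is finite, positive and smooth for
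$t>0$. The density operator $f_t(A)^2/\Xi(t)$ has a differentiable square root,
and its entropy is $\ln\Xi-t\,\Xi'/\Xi$. So (\ref{stam}) gives
\[
\Delta(f_t(A))>\frac14\,\Xi^{1-1/d}\exp\Big(1+\frac{t\,\Xi'}{d\,\Xi}\Big).
\]
From (\ref{chain}), (\ref{ker}), (\ref{lim}) and Fatou's lemma one obtains the
matrix inequality
\[
\int_0^\infty t^{\gamma-1}J(f_t(A))\dd t\le\frac{\Gamma(\beta)}{\gamma^2}J(A).
\]
The same inequality holds with $\Delta$ in place of $J$, because $\det^{1/2d}$
is increasing, concave and homogeneous. Substitute $t=e^y$ and
$m(y)=t^\beta\,\Xi(t)$. The result is
\begin{equation}
\frac{4\Gamma(\beta)}{\gamma^2}\Delta(A)>I,\qquad
I=\int t^{\alpha/d-1}\,m^{1-1/d}
\exp\Big(\frac{m'}{d\,m}-\frac\alpha d\Big)\dd y .
\label{I}
\end{equation}
The traces in (\ref{main}) are moments of $m$:
\[
M_0=\int m\dd y=\Gamma(\beta)\Tr A^{2p},\qquad
M_1=\int\frac mt\dd y=\Gamma(\beta-1)\Tr A^{p+1}.
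\]
Apply H\"older's inequality with weights $d/\alpha$ and $1-d/\alpha$. The powers
of $t$ cancel, and Proposition 2 gives
\[
I^{d/\alpha}M_1^{1-d/\alpha}
\ge\int m^{1-1/\alpha}\exp\Big(\frac{m'}{\alpha m}-1\Big)\dd y
\ge\Gamma(\alpha-1)\Big(\frac{M_0}{\Gamma(\alpha)}\Big)^{1-1/\alpha}.
\]
If $\alpha=d$ the first step is an identity and $M_1$ does not occur. Raise this
inequality to the power $\alpha/d$ and combine it with (\ref{I}). This gives
(\ref{main}) with the constant
\[
\frac{\gamma^2}{4\Gamma(\beta)}\,
\frac{\Gamma(\alpha-1)^{\alpha/d}}{\Gamma(\beta-1)^{\alpha/d-1}}
\left(\frac{\Gamma(\beta)}{\Gamma(\alpha)}\right)^{(\alpha-1)/d},
\]
which simplifies to (\ref{K}).
\end{proof}

Let $I_Q(\rho)=\frac12\sum_j\|[Q_j,\sqrt\rho]\|_2^2$, and define $I_P(\rho)$ in
the same way. Hadamard's inequality gives
$d\,\Delta(\sqrt\rho)\le2\sqrt{I_QI_P}$. The uncertainty relation of
\cite{La1,La2} therefore takes the following form.

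\begin{theorem}{Corollary 2}
For $d\ge2$ and every density operator $\rho$ with differentiable square root,
\begin{equation}
\sqrt{I_Q(\rho)I_P(\rho)}>\frac{d(d-1)}2
\left(\frac{\Gamma(d)}{\Gamma(2d)}\right)^{1/d}\|\rho\|_{d/(d-1)} .
\label{unc}
\end{equation}
\end{theorem}

\section{Example}

Let $A=f(\epsilon N)$ with $f(y)=(1+y)^{-\gamma/2}$. The eigenvalue $n$ of $N$
has multiplicity $w_n=\binom{n+d-1}{d-1}$. Since $A$ is invariant under unitary
mixing of the modes, $J(A)$ is a multiple of the identity. Hence (\ref{amgm}) is
an equality, and
\[
\Delta(A)=\frac1d\sum_j\|[a_j,A]\|_2^2
=\frac1d\sum_{n\ge0}(n+d)\,w_n\big(f(\epsilon n)-f(\epsilon n+\epsilon)\big)^2 .
\]
As $\epsilon\to0$ this sum and the two traces become Riemann sums of Beta
integrals. These converge because $\alpha>1$. One finds
\begin{align*}
\epsilon^{d-1}\Delta(A)&\to\frac{\gamma^2}{4\,d!}\int_0^\infty
\frac{y^d\dd y}{(1+y)^\beta}=\frac{\gamma^2\,\Gamma(\alpha-1)}{4\,\Gamma(\beta)},\\
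\epsilon^d\Tr A^{2p}&\to\frac{\Gamma(\alpha)}{\Gamma(\beta)},\qquad
\epsilon^d\Tr A^{p+1}\to\frac{\Gamma(\alpha-1)}{\Gamma(\beta-1)} .
\end{align*}
So the ratio of the two sides of (\ref{main}) tends to 1. Therefore the
constants in (\ref{main}) and (\ref{sob}) are best possible. The same holds for
(\ref{unc}). To see this, take $\sqrt\rho$ proportional to $(A-\delta)_+$ and
let first $\delta$ and then $\epsilon$ tend to $0$.

The three limits are the corresponding integrals of the function
$(1+|z|^2/2)^{-1/(p-1)}$ on $\Ro^{2d}$, with the measure ${\rm d}z/(2\pi)^d$.
This function is the optimizer of \cite{DD}. Hence $K$ is the classical
constant. In the quantum case it is not attained.

\section{Generalized Fisher information}

Let $\rho$ be a differentiable density operator with trivial kernel. Consider
the family of its translates $\rho_\theta$. Following \cite{Na}, with
$\phi(u)=u^q$, the escort family and the generalized Fisher information are
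\[
\sigma_\theta=\frac{\rho_\theta^q}Z,\qquad Z=\Tr\rho^q,\qquad
g_{kl}=\Tr\frac1{\sigma_\theta}\frac{\partial\rho_\theta}{\partial\theta^k}
\frac{\partial\rho_\theta}{\partial\theta^l}.
\]
The matrix $g$ does not depend on $\theta$. Assume that its diagonal entries are
finite. The R\'enyi entropy is $S_q(\rho)=(1-q)^{-1}\ln Z$.

\begin{theorem}{Theorem 3}
Let $1<q\le2d/(2d-1)$ and $q<2$. Put $\beta=q/(q-1)$ and $\alpha=\beta-d$. Then
\begin{equation}
\big(\det{\rm Re}\,g\big)^{1/2d}\,e^{S_q(\rho)/d}
\ge(\beta-1)\left(\frac{\beta-1}{\alpha-1}\right)^{\alpha/d}
\left(\frac{\Gamma(\alpha)}{\Gamma(\beta)}\right)^{1/d}.
\label{qstam}
\end{equation}
The constant is best possible. It is approached by the density operators
proportional to $(1+\epsilon N)^{-1/(q-1)}$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
In an eigenbasis of $\rho$ one has, for real $\xi$,
\[
\xi^k\xi^lg_{kl}=Z\sum_{m,n}\frac{\lambda_m^{-q}+\lambda_n^{-q}}2\,
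|\langle\psi_m,\xi^k\partial_k\rho\,\psi_n\rangle|^2 .
\]
Schwarz's inequality and the convexity of $u^{-q}$ give
\begin{equation}
\left(\frac{\lambda^{1-q/2}-\lambda'^{\,1-q/2}}{\lambda-\lambda'}\right)^2
\le\Big(1-\frac q2\Big)^2\,\frac{\lambda^{-q}+\lambda'^{\,-q}}2 .
\label{mean}
\end{equation}
Let $A=(\rho^{1-q/2}-\delta)_+$ with $\delta>0$ small. This is a Lipschitz
function of $\rho$. The matrix elements of $\partial_kA$ are those of
$\partial_k\rho$, multiplied by the difference quotients of that function. Hence
\[
{\rm Re}\,g\ge\frac{4Z}{(2-q)^2}J(A).
\]
Apply Theorem 2 with $p=q/(2-q)$, which gives the stated $\beta$. As
$\delta\to0$ one has $\Tr A^{p+1}\to1$ and $\Tr A^{2p}\to Z$. So
\[
\big(\det{\rm Re}\,g\big)^{1/2d}\ge\frac{4K}{(2-q)^2}\,Z^{(\beta-1)/d}.
\]
This is (\ref{qstam}), because $\beta-1=1/(q-1)=\gamma/(2-q)$.

If $\rho$ is proportional to $(1+\epsilon N)^{-1/(q-1)}$ then $\rho^{1-q/2}$ is
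a multiple of the operator of Section 6. The derivatives $\partial_k\rho$
connect only neighbouring eigenspaces of $N$. The ratios of the corresponding
eigenvalues of $\rho$ tend to 1 uniformly as $\epsilon\to0$, and then so does
the ratio of the two sides of (\ref{mean}). Sharpness now follows from
Section 6.
\end{proof}

The translates of these density operators have the form
$\exp_q(G-\eta^0N-\eta^kR_k)$, where $\exp_q(u)=(1+(1-q)u)^{1/(1-q)}$. They make
up the $q$-exponential family of the non-commuting Hamiltonians
$N,Q_1,P_1,\dots,Q_d,P_d$.

\section{Summary and discussion}

On quantum phase space the $L^2$ Sobolev inequality ($d\ge2$) and the
inequalities of Del Pino and Dolbeault with $p>1$ hold with exactly their
classical constants. This fixes the optimal constant in the uncertainty relation
(\ref{unc}) and in the Stam inequality (\ref{qstam}) for the generalized Fisher
information. The last two steps of the proof, in Propositions 2 and 3, are
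statements about real functions. The quantum input is the optimality of thermal
states, Theorem 1.

The restriction to $p>1$ cannot simply be dropped. For $0<p<1$ there is a second
classical family \cite{DD}. It has the form (\ref{main}), with compactly
supported optimizers $(1-|z|^2)_+^{1/(1-p)}$. Evaluation on these functions
shows that its constant tends to $(d+1)/(d!)^{1/d}>1$ as $p\to0$. For the
projection onto the ground state of $N$, however, $\Delta$ and both traces
equal 1. So for small $p$ the classical constant is not valid for operators.

Only first derivatives, measured in Hilbert-Schmidt norm, have been treated.
The best constants for fractional derivatives and for other Schatten norms of
the gradient, which also occur in \cite{La1}, are not determined here.

\end{document}
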